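# LAWS OF SMALL NUMBERS: HOW MANY IDEAL OBSERVATIONS DOES A REGRESSION SAMPLE CONTAIN?

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector in $\mathbb R^d\times\mathbb R^m$. To learn about the conditional distribution of $Y$ given $X=x$, one would like to repeat the experiment at $x$. Falk and Marohn [7], building on Falk and Reiss [8], show that a law of small numbers supplies a substitute. The responses whose covariates fall into a small window are close in Hellinger distance to *ideal observations*, that is, to independent draws from the conditional distribution. Any method designed for an iid sample can then be applied to them.

The value of this approach depends on the number $k$ of ideal observations it delivers. Under a second order smoothness condition at an interior point, a window gives $k=o(n^{4/(d+4)})$; see also [6]. Bugni, Canay and Kim [3] have recently studied the nearest neighbour version under quadratic mean differentiability, which admits boundary points. A first order bias then confines $k$ to $o(n^{2/(d+2)})$.

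Further smoothness does not help these methods. Yet with $s$ derivatives a conditional mean can be estimated as accurately as from $n^{2s/(2s+d)}$ ideal observations (Stone [15]). The estimators which achieve this use negative weights, and a sample cannot contain an observation a negative number of times. Is the barrier a defect of windows, or a property of the data?

We answer this question by finding the exact order of the largest $k$ attainable by *any* randomized procedure. We assume that the design density and the conditional density live on cubes and are bounded away from zero and infinity. The conditional density has known Hölder smoothness $s$ in the covariate and $\beta$ in the response. The design density need not be smooth. There are three regimes.

- If $\beta\ge m/2$, the order is $n^{2s/(2s+d)}$, at interior and boundary points alike.
- Without smoothness in the response, no procedure improves the order given by a suitably shaped and weighted window. At an interior point this order is $n^{4/(d+4)}$ for every $s\ge2$.
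- For $0<\beta<m/2$, an explicit exponent interpolates between these two.

There are no logarithmic gaps. Below the critical order the error tends to zero, and above it the error tends to one.

Our procedure returns a subsample of the responses. A response is accepted or rejected according to a rare event, namely whether a small region reserved for it contains exactly one further observation, and where. This produces negative weights. The lower bound shows that no procedure can produce substantially larger ones.

Several ingredients are borrowed. Turning a bounded unbiased estimator into a coin is a basic device of Bernoulli factories [9,10]. We also use one-step bias correction [13] and calibration weights [5]. Sampling from signed mixtures with known components is treated in [14], and the related problem of enlarging an iid sample in [1]. For $m=1$ the threshold $\beta=1/2$ is familiar from the equivalence of density estimation and white noise [2,12], but our proofs use no Gaussian approximation.

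## 1. Foundations: Ideal samples and their deficiency

The point of interest is $x=0$. The covariate and the response take values in
$$\mathcal X=[0,1]^{d_0}\times[-\tfrac12,\tfrac12]^{d-d_0},\qquad \mathcal Y=[0,1]^m,$$
where $0\le d_0\le d$. Thus $0$ is an interior point if $d_0=0$ and a boundary point otherwise.

Let $\|u\|_s$ be the maximum of the sup norms of the partial derivatives of $u$ up to order $\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of top order. Fix $s>0$, $\beta\ge0$ and $L>1$. Let $\mathcal F$ consist of all densities $f(x,y)=g(x)q(x,y)$, with design density $g$ and conditional density $q(x,\cdot)$, such that
$$L^{-1}\le g,q\le L,\qquad \|q(\cdot,y)\|_s\le L,\qquad \|q(x,\cdot)\|_\beta\le L\quad\text{for all }x,y. \tag{1}$$
For $\beta=0$ the last condition is dropped. The ideal distribution $Q_f$ has density $q(0,\cdot)$.

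Write $d_{TV}$ for the variational distance, with values in $[0,1]$, and put
$$\delta(n,k):=\inf\ \sup_{f\in\mathcal F}\ d_{TV}\big(\mathcal L_f(W_1,\dots,W_k),\,Q_f^k\big).$$
The infimum runs over all randomized functions $(W_1,\dots,W_k)$ of the $n$ observations. This is Le Cam's deficiency [11] of the regression experiment with respect to $k$ ideal observations. It is nondecreasing in $k$.

The geometry enters through
$$s_1:=\min(s,1),\qquad s_2:=\min(s,2),\qquad \kappa:=\frac{d_0}{s_1}+\frac{d-d_0}{s_2}\ \ge\ \frac ds .$$
For $\beta>0$ put $\nu:=\max(m/\beta-2,0)$ and define
$$k_n:=n^{2/(2+\bar\kappa)},\qquad \bar\kappa:=\frac{(\kappa+3)\,d/s+\nu\kappa}{\kappa+3+\nu}. \tag{2}$$
For $\beta=0$ take $\bar\kappa:=\kappa$.

**Theorem 1.1. (The number of ideal observations).** *For the class (1) and every sequence of positive integers $k=k(n)$,*
$$\delta(n,k)\to0\iff k/k_n\to0,\qquad\qquad \delta(n,k)\to1\iff k/k_n\to\infty .$$
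*The same holds if $\mathcal F$ is restricted by $\|g\|_s\le L$.*

Rules which select responses by looking only at the covariates cannot go beyond the order $n^{2/(2+\kappa)}$ (Proposition 2.2.2). The exponent of $k_n$ is strictly larger whenever $\beta>0$ and either $s>2$, or $s>1$ and $d_0\ge1$.

**Example.** For $d=m=1$ the exponent of $k_n$ takes the following values.

| | $\beta=0$ | $\beta=1/4$ | $\beta\ge1/2$ |
|---|---|---|---|
| boundary point, $s=2$ | $2/3$ | $3/4$ | $4/5$ |
| interior point, $s=4$ | $4/5$ | $88/103$ | $8/9$ |

We first explain (2) informally, for $0<\beta\le m/2$. On a window of side $b$ in $x$ and a cell of side $a^{1/\beta}$ in $y$, where $a=b^s$, the function $q$ is a polynomial up to an error $a$. This box contains on average about $\tau=nb^da^{m/\beta}$ observations.

If we reject a response whenever its box is occupied, the observations in the box receive a total negative weight of order $\tau$. This weight suffices to cancel the polynomial part of the bias of a smaller window of volume $b^d\tau^\kappa$. The smaller window holds about $k=nb^d\tau^\kappa$ responses. The remaining bias is $a\tau$, and it must not exceed $k^{-1/2}$.

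To solve these relations, define for $\beta>0$
$$a_n^{-2-d/s-\nu(\kappa+2)/(\kappa+3)}:=n,\qquad b_n:=a_n^{1/s},\qquad \tau_n:=a_n^{\nu/(\kappa+3)}\le1 .$$
For $\beta=0$ put $a_n=b_n:=1$ and $\tau_n:=n^{-1/(2+\kappa)}$. In all cases, comparing exponents gives
$$k_n=(a_n\tau_n)^{-2}=nb_n^d\tau_n^{\kappa}. \tag{3}$$
For $0<\beta\le m/2$ it also gives
$$\tau_n=nb_n^da_n^{m/\beta},\qquad n\tau_n\ge a_n^{-2}. \tag{4}$$

## 2. Simulation of the conditional distribution

The first part of this section constructs the sample, the second proves that it cannot be enlarged, and the third gives applications. Positive constants $C,c$ do not depend on $n$, $k$ or $f$. We write $|R|$ for the volume of a set $R$, $\operatorname{av}_R$ for the average over $R$, and KL for the Kullback–Leibler divergence.

### 2.1. The thinning approach

**Theorem 2.1.1.** *For every $M>0$ there are $C,c>0$ with the following property. For $n\ge C$ and $1\le k\le Mk_n$ there is a randomized function $W=(W_1,\dots,W_k)$ of the data such that, for every $f\in\mathcal F$, some probability measure $P_f^*$ satisfies*
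$$d_{TV}(\mathcal L_f(W),P_f^*)\le Ce^{-ck},\qquad \mathrm{KL}(P_f^*,Q_f^k)\le C(k/k_n)^{1+2/\kappa}+Cn^{-c}.$$
*In particular, the Hellinger and variational distances between $\mathcal L_f(W)$ and $Q_f^k$ are*
$$O\big((k/k_n)^{1/2+1/\kappa}+n^{-c}+e^{-ck}\big). \tag{5}$$

At an interior point with $s\ge2$, the leading term in (5) is the second order bound of [7, Corollary 2.1.3] with $n^{4/(d+4)}$ replaced by $k_n$.

The proof needs two lemmas. For $0<b,t\le1$ consider the wide and the narrow window
$$B:=b\mathcal X,\qquad S:=b\Big([0,t^{1/s_1}]^{d_0}\times[-\tfrac12t^{1/s_2},\tfrac12t^{1/s_2}]^{d-d_0}\Big).$$
Then $|S|=b^dt^\kappa$, and $\|x\|^s\le Ctb^s$ on $S$. For a function $v(x,y)$ put
$$\bar v(y):=\operatorname{av}_Sv(\cdot,y),\qquad Dv(y):=v(0,y)-\bar v(y).$$
Fix an integer $\ell\ge\max(s,\beta)$. Degrees of polynomials are counted in each variable separately. For a product $I=R\times J$ of cubes $R\subset\mathcal X$ and $J\subset\mathcal Y$, let $\Pi$ be the orthogonal projection in $L_2(I)$ onto the polynomials of degree at most $\ell$. By rescaling, $\Pi v(z)=\operatorname{av}_I(K_I(z,\cdot)v)$ with a polynomial kernel satisfying $|K_I|\le C$.

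**Lemma 2.1.2.** *Under (1) we have $\sup_I|q-\Pi q|\le C(|R|^{s/d}+|J|^{\beta/m})$. If $R=B$ and $y\in J$, then*
$$|D\Pi v(y)|\le Ct\operatorname{av}_I|v|,\qquad |D(q-\Pi q)(y)|\le Ct\,(b^s+|J|^{\beta/m}).$$
*In particular, $|Dq|\le Ct$. The constants do not depend on $b$, $t$ or $I$.*

**Proof.** Write $\Pi=\Pi_x\Pi_y$ and $q-\Pi q=(q-\Pi_xq)+\Pi_x(q-\Pi_yq)$. Both projections are bounded in sup norm and reproduce Taylor polynomials. This gives the first claim.

A polynomial $P(x)$ of degree at most $\ell$ satisfies $|DP|\le Ct\sup_B|P|$. To see this, expand it in monomials of $x/b$, whose coefficients are at most $C\sup_B|P|$. The operator $D$ annihilates constants and the linear monomials in the last $d-d_0$ coordinates. Every other monomial is at most $t$ in modulus on $S$. This proves the bound for $D\Pi v$.

Finally, let $P$ be the Taylor polynomial of $q(\cdot,y)$ at $0$. Then $|D(q-P)|\le Ctb^s$, and the preceding bound applies to $P-\Pi q(\cdot,y)$. ∎

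The next lemma removes the effect of the unknown design density.

**Lemma 2.1.3.** *Let $R\subset\mathcal X$ be a box with $n|R|\ge1$. There are a function $h_R$ and an estimator $\hat h_R$, based on at least $n/20$ covariates, both with values in $[1/(2L),2L]$, such that*
$$\operatorname{av}_R(h_RgP)=\operatorname{av}_RP\quad\text{for all polynomials $P$ of degree at most }2\ell,$$
*and $\Delta_R:=\sup|\hat h_R-h_R|$ satisfies $E\Delta_R^4\le C(n|R|)^{-2}$. If $R$ is a cube, $I=R\times J$, and $\phi$ is a polynomial of degree at most $\ell$, then*
$$|\operatorname{av}_I(\phi\,\hat h_Rgq)-\operatorname{av}_I(\phi q)|\le C(|R|^{s/d}+\Delta_R)\sup_I|\phi|. \tag{6}$$

**Proof.** Rescale $R$ to the unit cube, leaving the values of $g$ unchanged. Let $p$ be the vector of an orthonormal basis of the polynomials of degree at most $2\ell$, with first entry $1$. Cut the cube into $j^d$ equal subcubes. On each of them let $h_0$ be the reciprocal of the average of $g$. Put
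$$r:=\int(1-h_0g)\,p,\qquad G:=\int pp^{\top}g,\qquad h_R:=h_0+r^{\top}G^{-1}p .$$
Then $\int h_Rgp=\int p$. The eigenvalues of $G$ are at least $1/L$. Moreover $\|r\|\le C/j$, because $1-h_0g$ is bounded and has mean zero on each subcube. For a large constant $j$ we therefore have $1/(2L)\le h_R\le2L$.

The function $h_R$ depends on $g$ only through the integrals of $pp^{\top}g$ over the subcubes. As $g$ ranges over the functions with values in $[1/L,L]$, the vector of these integrals ranges over a compact convex set. On this set $h_R$ is a Lipschitz function of the vector, in sup norm.

Estimate the vector by its empirical counterpart, project the estimate onto the convex set, and let $\hat h_R$ be the corresponding function. The summands of the empirical vector are $O(1/(n|R|))$ and are nonzero with probability at most $L|R|$. This gives the fourth moment bound.

For (6), replace $\hat h_R$ by $h_R$ and replace $q(\cdot,y)$ by a Taylor polynomial. The two averages then agree. ∎

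**Proof of Theorem 2.1.1.** If $\beta>m/2$, the class is contained in the class with smoothness $m/2$ and a larger $L$, and $k_n$ is the same. So assume $\beta\le m/2$.

Write $a=a_n$, $\tau=\tau_n$ and $b=\Lambda b_n$. The constant $\Lambda\ge1$ is chosen below, and $\Lambda=1$ if $\beta=0$. Define $t$ by $nb^dt^\kappa=320L^3k$. By (3),
$$t/\tau=(320L^3\Lambda^{-d}k/k_n)^{1/\kappa}. \tag{7}$$
For large $\Lambda$, or for large $n$ if $\beta=0$, we have $t\le1$. For large $n$ we also have $b\le1$ and $\operatorname{diam}S\le n^{-c}$.

Split the data into four blocks of size at least $n/5$. From the first block compute $\hat h_S$ and $\hat h_B$.

*Step 1: Reduction to the construction of coins.* In the second block, keep each observation with $X\in S$ with probability $\hat h_S(X)/(2L)$. Call the first $N:=8k$ responses kept the *proposals* $V_1,\dots,V_N$. The expected number kept is at least $16k$. Hence treating the block as infinite changes the outcome with probability at most $e^{-ck}$.

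Given the first block, the proposals are then iid with density
$$u(y)=\int_Sq(x,y)\hat h_S(x)g(x)\,dx\Big/\int_S\hat h_Sg\ \in[1/L,L].$$
The oscillation of $q(\cdot,y)$ on $S$ is $O(n^{-c})$. Replacing $\hat h_S$ by $h_S$ therefore changes $u$ by $O(n^{-c}\Delta_S)$. After this replacement, Taylor expansion and Lemma 2.1.3 show that the result differs from $\bar q$ by $O(tb^s)$.

Put
$$p_i^*:=\frac{q(0,V_i)}{2u(V_i)},\qquad \gamma_i:=\frac{Dq(V_i)}{\bar q(V_i)} .$$
For large $n$ it follows that $p_i^*\in[\frac14,\frac34]$ and
$$|2p_i^*-1-\gamma_i|\le C(tb^s+n^{-c}\Delta_S). \tag{8}$$
If each $V_i$ were accepted independently with probability $p_i^*$, the accepted proposals would be iid with distribution $Q_f$.

Let $\mathcal G$ be generated by the first block, the third block and the proposals. We shall construct acceptance indicators which, given $\mathcal G$, are independent with probabilities $p_i\in[\frac14,\frac34]$ satisfying
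$$E(2p_i-1-\gamma_i)^2\le Ct^2a^2. \tag{9}$$
The output $W$ consists of the first $k$ accepted proposals. Fewer than $k$ are accepted with probability at most $e^{-ck}$, and in that case the output is completed arbitrarily.

Let $P_f^*$ be the law obtained by completing it with independent draws from $Q_f$ instead. With $p_i^*$ in place of $p_i$, this law would be exactly $Q_f^k$. By data processing, (8), (9) and $E\Delta_S^2\le C/k$,
$$\mathrm{KL}(P_f^*,Q_f^k)\le C\sum_{i\le N}E(p_i-p_i^*)^2\le C(kt^2a^2+n^{-c}).$$
By (3) and (7), $kt^2a^2=(k/k_n)(t/\tau)^2\le C(k/k_n)^{1+2/\kappa}$, as required.

If $\beta=0$, fair coins satisfy (9), since $a=1$ and $|Dq|\le Ct$. From now on let $\beta>0$.

*Step 2: A pilot estimator.* From the third block we construct $\hat q$, with values in $[1/L,L]$, such that
$$\sup_zE|\hat q(z)-q(z)|^4\le Ca^2. \tag{10}$$
Partition $\mathcal X\times\mathcal Y$ into boxes $I=R\times J$ with sides of order $b_n^{1/2}$ in $x$ and $a^{1/(2\beta)}$ in $y$. By (4), $n|I|\ge c(n\tau)^{1/2}\ge c/a$.

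Compute the functions $\hat h_R$ from one half of the block. From the $n'$ observations $Z_j=(X_j,Y_j)$ of the other half form
$$\frac1{n'|I|}\sum_jK_I(z,Z_j)\,\hat h_R(X_j)\,1_I(Z_j),\qquad z\in I .$$
By (6) and Lemma 2.1.2, the conditional bias is $O(a^{1/2}+\Delta_R)$. The conditional fourth central moment is $O((n|I|)^{-2})$. Truncation to $[1/L,L]$ gives (10).

*Step 3: A private region for each proposal.* Take a Poisson number, with mean $n/10$, of observations from the fourth block. The block is too short with probability at most $e^{-cn}$, so we may treat it as infinite too.

Keep each observation with $X\in B$ with probability $\hat h_B(X)/(2L)$, and give it an independent uniform label in $[0,1]$. Given $\mathcal G$, we obtain a Poisson process on $B\times\mathcal Y\times[0,1]$ with intensity $n\hat h_Bgq/(20L)$. Put
$$\omega:=\frac{20L\tau}{nb^d}.$$
By (4), $\omega\le Ca^{m/\beta}$. Also $N\omega=t^\kappa\tau/(2L^2)$, so by (7) a large $\Lambda$ ensures $NL\omega\le1/8$.

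Call a dyadic cube $J\subset\mathcal Y$ *admissible* if it contains at most $|J|/\omega$ proposals. The cube $\mathcal Y$ is admissible. Starting from it, replace an occupied cube by its $2^m$ children as long as all of them are admissible. This stops, because an occupied admissible cube has volume at least $\omega$. Let $J_i$ be the final cube containing $V_i$.

Assign to the proposals in a final cube $J$ disjoint intervals of labels, each of length $\omega/|J|$. The points in $I_i:=B\times J_i$ whose labels lie in the interval of $V_i$ form its *private process*. Given $\mathcal G$, these are independent Poisson processes with intensities
$$\tau\,\hat h_Bgq/|I_i|\quad\text{on }I_i. \tag{11}$$

We claim that
$$E|J_i|^{2\beta/m}\le C\omega^{2\beta/m}\le Ca^2. \tag{12}$$
Suppose $|J_i|=2^mv\omega$ with $v\ge2$. Then some child of $J_i$ contains more than $v$ proposals, hence at least $v/2$ besides $V_i$.

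Given $V_i$ and the first block, the number of other proposals in a fixed cube of volume $v\omega$ is binomial with mean at most $NLv\omega\le v/8$. By Chernoff's bound, the event $|J_i|=2^mv\omega$ has probability at most $2^m(e/4)^{v/2}$. The possible values of $v$ form a geometric progression, and summation gives (12).

*Step 4: The coins.* Fix $i$ and write $y=V_i$, $I=I_i$ and $\gamma=\gamma_i$. With $\Pi$ the projection on $I$, put
$$\hat u:=\operatorname{av}_S\hat q(\cdot,y),\qquad \hat\gamma:=D\Pi\hat q(y)/\hat u,\qquad \hat\mu:=\tau\operatorname{av}_I\hat q .$$
Let $\Phi$ be the polynomial of degree at most $\ell$ determined by
$$\operatorname{av}_I(\Phi v)=\big(D\Pi v(y)-\hat\gamma\,\overline{\Pi v}(y)\big)/\hat u\qquad\text{for all }v\in L_1(I).$$
Lemma 2.1.2 gives $|\hat\gamma|\le Ct$ and $|\Phi|\le Ct$, with $C$ independent of $\Lambda$. Define
$$\Xi:=\begin{cases}\tau^{-1}\exp(\hat\mu)\,\Phi(\zeta)&\text{if the private process consists of a single point }\zeta,\\ 0&\text{otherwise.}\end{cases}$$
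Since $\hat\mu\le L$ and $\tau\le1$, we have $|\hat\gamma|+|\Xi|\le Ct/\tau$. By (7), this is at most $1/2$ for a large $\Lambda=\Lambda(M)$, which we now fix.

*Accept $V_i$ with probability $(1+\hat\gamma+\Xi)/2$.* Given $\mathcal G$, the decisions are independent. If $\mu:=\tau\operatorname{av}_I(\hat h_Bgq)$ denotes the total mass of (11), then
$$2p_i-1=\hat\gamma+\exp(\hat\mu-\mu)\operatorname{av}_I(\Phi\,\hat h_Bgq). \tag{13}$$

*Step 5: The error is of second order.* Introduce the bounded quantities
$$\varepsilon:=\operatorname{av}_I|\hat q-q|+\operatorname{av}_S|\hat q-q|(\cdot,y),\qquad \eta:=b^s+|J_i|^{\beta/m}+\Delta_B .$$
By (6), Lemma 2.1.2 and the identity $Dq(y)=\gamma\bar q(y)$,
$$\operatorname{av}_I(\Phi\,\hat h_Bgq)=(\gamma-\hat\gamma)\,\bar q(y)/\hat u+O(t\eta).$$
Insert this into (13):
$$2p_i-1-\gamma=(\gamma-\hat\gamma)\Big(\exp(\hat\mu-\mu)\frac{\bar q(y)}{\hat u}-1\Big)+O(t\eta).$$
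The first factor is $O(t(\varepsilon+\eta))$ by Lemma 2.1.2. The second is $O(\varepsilon+\eta)$ by (6) with $\phi=1$. Hence
$$|2p_i-1-\gamma|\le Ct(\varepsilon^2+\eta).$$

The pilot is independent of the proposals, so (10) and Jensen's inequality give $E\varepsilon^4\le Ca^2$. By (3), $nb^d\ge a^{-2}$, and so $E\Delta_B^2\le Ca^2$. Together with (12), this gives $E\eta^2\le Ca^2$. Thus (9) holds.

Finally, (5) follows because the squared Hellinger distance is bounded both by KL and by $2d_{TV}$, and $d_{TV}$ is bounded by the Hellinger distance. ∎

### 2.2. Lower bounds

**Theorem 2.2.1.** *There is a constant $C$ such that, for every $M\ge1$,*
$$\liminf_{n\to\infty}\delta(n,\lceil Mk_n\rceil)\ge1-CM^{-1/5}.$$
*This remains true under the restriction $\|g\|_s\le L$.*

Let $\chi$ be a smooth function on $\mathbb R^d$ with $0\le\chi\le1$ and $\chi(0)=1$, vanishing outside $[-\frac12,\frac12]^d$. On the set $z_1,\dots,z_{d_0}\ge0$ put
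$$\rho(z):=\frac1d\Big(\sum_{i\le d_0}z_i^{s_1}+\sum_{i>d_0}|z_i|^{s_2}\Big).$$
Then $\rho(0)=0$, $0\le\rho\le1$ on $\mathcal X$, and $|\{\rho<r\}|\le Cr^\kappa$. For $b\le1$, the functions $\chi(\cdot/b)$ and $(\chi\rho)(\cdot/b)$ on $\mathcal X$ have $\|\cdot\|_s$-norm at most $Cb^{-s}$. Let $\varphi\ne0$ be a smooth function on $\mathcal Y$ with integral zero.

**Proof of Theorem 2.2.1.** Put $k=\lceil Mk_n\rceil$ and $b=b_n$. We draw $f$ from a prior and exhibit an event, depending on $f$ and on a $k$-sample, which is likely for an ideal sample and unlikely for every simulated one. The difference of the two probabilities is a lower bound for $\delta(n,k)$.

*The case $\beta\ge m/2$.* This is the classical argument behind [15]. Take $g=1$ and
$$q=1+\vartheta\alpha\chi(x/b)\varphi(y),$$
where $\alpha=cb^s$ and $\vartheta$ is uniform on $[0,1]$. The likelihood ratio of the data with respect to $\vartheta=0$ has second moment at most $\exp(Cn\alpha^2b^d)\le C$. By the Cauchy–Schwarz inequality, any randomized estimator lies within $\epsilon$ of $\vartheta$ with probability at most $C\epsilon^{1/2}$.

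For an ideal sample, $\sum_i\varphi(W_i)/(k\alpha\int\varphi^2)$ is unbiased for $\vartheta$ with variance at most $C/M$. It therefore lies within $\epsilon$ of $\vartheta$ with probability at least $1-C/(M\epsilon^2)$. Take $\epsilon=M^{-2/5}$.

*The case $0\le\beta<m/2$.* Let $\psi\ne0$ be smooth and compactly supported in $(0,1)^m$, with $0\le\psi\le1$, and put $\bar\psi:=\int\psi$. It is essential that $\psi$ does not change sign. Divide $\mathcal Y$ into $r=w^{-m}$ cells of side $w$, and let $\psi_j$ be the rescaled copy of $\psi$ on cell $j$.

Put $\lambda:=1/\tau_n\ge1$. We choose $w$ such that, for large $n$,
$$3\lambda nb^dw^m\le\bar\psi/16,\qquad k/r\le1/8. \tag{14}$$
If $\beta=0$, any sufficiently small $w$ will do. If $\beta>0$, take $w$ of the order $ca_n^{1/\beta}$ with a small constant $c$. The first inequality then follows from (4). The second holds because $k_na_n^{m/\beta}=\tau_n^{\kappa+1}\to0$.

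Let $\alpha=c'a_n$, let all $\theta_j,\theta'_j$ be independent symmetric signs, and set
$$F(x,y):=1+\alpha\chi(x/b)\sum_j\big(\theta_j+\theta_j'\rho(x/b)\big)\psi_j(y),\qquad f:=F\Big/\!\int F .$$
For small $c'$, the Hölder norms of $F-1$ in $x$ and in $y$ are as small as we please. Hence $f\in\mathcal F$ and $\|g\|_s\le L$. We may also assume $\alpha\le1/4$, so that $1/2\le F\le3/2$.

For a $k$-sample, let $O$ be the set of cells it occupies, and put
$$T:=\sum_{j\in O}(\theta_j-\lambda\theta'_j).$$
Our event is $\{T>k\alpha\bar\psi/4\}$. By (3),
$$\frac{\lambda^2}{k\alpha^2}\le\frac CM,\qquad \frac{nb^d\lambda^{-\kappa}}{k}\le\frac1M. \tag{15}$$

*Ideal samples.* The distribution $Q_f$ does not depend on $\theta'$. Hence $E(\sum_{j\in O}\theta_j')^2\le k$.

Let $\bar\theta$ be the average of the $\theta_j$. A cell with $\theta_j=\pm1$ has probability
$$p_\pm=\frac{1\pm\alpha\bar\psi}{r(1+\alpha\bar\psi\bar\theta)}\le\frac2r,$$
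and it is occupied with probability $o_\pm=1-(1-p_\pm)^k\le2k/r$. By (14),
$$o_+-o_-\ge k(p_+-p_-)(1-2k/r)\ge k\alpha\bar\psi/r .$$
Consequently
$$E\Big(\sum_{j\in O}\theta_j\,\Big|\,\theta\Big)=\frac r2(o_+-o_-)+\frac{r\bar\theta}2(o_++o_-)\ge\frac{k\alpha\bar\psi}2-2k|\bar\theta| .$$
Here $E(2k\bar\theta)^2=4k^2/r\le k$. Changing one observation changes $\sum_{j\in O}\theta_j$ by at most $2$, so its conditional variance is at most $2k$ by the Efron–Stein inequality. Chebyshev's inequality and (15) now give
$$P\{T>k\alpha\bar\psi/4\}\ge1-C/M. \tag{16}$$

*Simulated samples.* Give the procedure a Poisson process $\mathcal N$ with intensity $3nF$. Except with probability $e^{-cn}$, it has at least $n$ points, and $n$ of them chosen at random are an iid sample from $f$. So it suffices to treat randomized functions of $\mathcal N$.

Given $\mathcal N$, the pairs $(\theta_j,\theta_j')$ are independent of one another and of the output. Summing over the points $(x,y)$ of $\mathcal N$, put
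$$U_j:=\sum\chi(x/b)\psi_j(y),\qquad U_j':=\sum(\chi\rho)(x/b)\psi_j(y).$$
Fix all signs but one, and let $F_+\ge F_-$ be the two possible functions $F$. The posterior log odds of the remaining sign are
$$\sum\log(F_+/F_-)-3n\int(F_+-F_-),$$
and its posterior mean is the hyperbolic tangent of half this quantity. We have
$$\tfrac23(F_+-F_-)\le\log(F_+/F_-)\le2(F_+-F_-).$$
The function $\tanh$ is increasing and 1-Lipschitz. Averaging over the other signs therefore yields
$$E(\theta_j\mid\mathcal N)\le\tanh(2\alpha U_j),\qquad E(\theta_j'\mid\mathcal N)\ge\tanh(\tfrac23\alpha U_j')-3\alpha nb^dw^m. \tag{17}$$
The last term is the limit on negative weights: even an empty box lowers the posterior mean by no more than this.

Let $A_j$ count the points of $\mathcal N$ with $y$ in cell $j$ and $\rho(x/b)<3/\lambda$. Then $U_j\le A_j+\lambda U_j'/3$. By the Lipschitz property and the concavity of $\tanh$ on $[0,\infty)$,
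$$\tanh(2\alpha U_j)\le2\alpha A_j+\lambda\tanh(\tfrac23\alpha U_j').$$
Combine this with (17), (14) and $|O|\le k$. With $A:=\sum_jA_j$ we obtain, whatever the procedure,
$$E(T\mid\mathcal N,O)\le2\alpha A+k\alpha\bar\psi/16,\qquad \operatorname{Var}(T\mid\mathcal N,O)\le4k\lambda^2 .$$
Moreover $EA\le Cnb^d\lambda^{-\kappa}\le Ck/M$. Thus, outside an event of probability at most $C/M$, the conditional mean is at most $k\alpha\bar\psi/8$. Chebyshev's inequality and (15) give
$$P\{T>k\alpha\bar\psi/4\}\le C/M .$$
Comparison with (16) shows that $\delta(n,k)\ge1-C/M-e^{-cn}$ for large $n$. ∎

**Proof of Theorem 1.1.** Both implications from right to left follow from Theorems 2.1.1 and 2.2.1 and monotonicity in $k$. For the first one, we may replace $k$ by $\max(k,\lfloor k_n^{1/2}\rfloor)$, so that $k\to\infty$.

Suppose that $\delta(n,k)\to0$ while $k\ge\epsilon k_n$ along a subsequence. Treating $j$ blocks of data separately gives $\delta(jn,jk)\le j\delta(n,k)\to0$. But
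$$jk/k_{jn}\ge\epsilon j^{\bar\kappa/(2+\bar\kappa)},$$
which contradicts Theorem 2.2.1 for a large fixed $j$.

Suppose finally that $k\le Mk_n$ along a subsequence. Apply Theorem 2.1.1 with $\lfloor Mk_n\rfloor$ observations, together with the inequality $d_{TV}\le1-\frac12\exp(-\mathrm{KL})$ (see [16, Chapter 2]). It follows that $\delta(n,k)$ stays away from one along this subsequence. ∎

The next result shows that, to pass the window barrier, a selection rule has to look at the responses.

**Proposition 2.2.2.** *Suppose that $k$ responses with distinct indices are selected using only the covariates and independent randomization, and that $k/n^{2/(2+\kappa)}\to\infty$. Then, for every $\beta$, there is a fixed $f\in\mathcal F$ under which their variational distance from $Q_f^k$ tends to one.*

**Proof.** Take $g=1$ and $q=1+\alpha\rho(x)\varphi(y)$ with a small constant $\alpha>0$. Then $Q_f$ is uniform. With probability tending to one, at most $k/2$ covariates satisfy $\rho(X_i)<c(k/n)^{1/\kappa}$.

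Given such covariates and the selection, the sum of $\varphi$ over the selected responses has variance $O(k)$ and mean at least $ck(k/n)^{1/\kappa}$. This mean is of larger order than $k^{1/2}$. For an ideal sample, the sum has mean zero and variance $O(k)$. ∎

### 2.3. Applications: The nonparametric and the semiparametric case

For $k\to\infty$ with $k=o(k_n)$, the bound (5) transfers every limit law, power function and coverage probability from $k$ ideal observations to the regression sample. A Berry–Esseen bound for a functional of an iid sample carries over with the additional error (5). This extends the principle of [7, Theorem 2.2.1] to the whole range in which ideal samples exist.

Rates of convergence carry over even at the critical order.

**Corollary 2.3.1.** *Let $\mathcal F_0\subset\mathcal F$, and let $T$ be a functional with values in a metric space. Suppose that estimators $T_k$ based on $k$ ideal observations satisfy*
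$$\lim_{z\to\infty}\ \limsup_{k\to\infty}\ \sup_{f\in\mathcal F_0}Q_f^k\{\operatorname{dist}(T_k,T(Q_f))>zr_k\}=0 .$$
*Then, with $k=\lfloor k_n\rfloor$ and $W$ from Theorem 2.1.1, we have $\operatorname{dist}(T_k(W),T(Q_f))=O_P(r_k)$, uniformly over $\mathcal F_0$.*

**Proof.** Every event $E$ satisfies
$$P_f^*(E)\log\big(1/Q_f^k(E)\big)\le\mathrm{KL}(P_f^*,Q_f^k)+\log2 .$$
The right side is bounded uniformly in $n$ and $f$, and $d_{TV}(\mathcal L_f(W),P_f^*)\to0$ uniformly. ∎

No smoothness of $T$ or $T_k$ is required. In the semiparametric model of [7], where $Q_f=Q_\vartheta$, suppose that (1) holds with $\beta\ge m/2$. Then every $\sqrt k$-consistent estimator of $\vartheta$ for iid data yields the rate $n^{-s/(2s+d)}$, with no slowly growing factor.

**Example (Regression discontinuity).** Let the covariate be real, with $n$ observations on each side of a cutoff. Assume (1) on each side, with $d=d_0=1$, $s=2$ and $\beta\ge m/2$. Canay and Kamat [4] test the equality of the two limiting conditional distributions by permuting the responses nearest to the cutoff. By Proposition 2.2.2, the order of the number of nearest responses that can be treated as ideal is at most $n^{2/3}$.

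Apply Theorem 2.1.1 on each side instead. For any $k\to\infty$ with $k=o(n^{4/5})$, the permutation test on the $2k$ selected responses has asymptotically valid level, whatever the test statistic. It also has the same asymptotic power as for ideal samples. By Theorem 1.1, no procedure delivers ideal samples for larger $k$.

**Remark.** Our construction uses the values of $s$, $\beta$ and $L$. Condition (1) excludes conditional densities with unbounded support, such as the normal example in [7]. We have not determined the limit of $\delta(n,k)$ when $k/k_n$ tends to a positive constant.
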